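\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ltwo}{\mathbb{L}^2}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gb}{\overline{\Gamma}}
\newcommand{\id}{\gamma_{id}}
\newcommand{\inner}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}:}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Uniqueness of the Fisher-Rao Metric for\\ Registration of Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elastic functional data analysis is built on the Fisher-Rao metric, which is
invariant to time warping and is flattened by the square-root velocity function
(SRVF). We prove that this choice is forced. A complete, flat, warping-invariant
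distance on absolutely continuous functions that induces their usual topology,
and whose averages preserve monotonicity on intervals, is the Fisher-Rao distance
after a recalibration of amplitudes. A parallel theorem characterizes the
spherical Fisher-Rao geometry of warping functions without any continuity
assumption. Both results come from a description of all actions of the group of
absolutely continuous warpings by linear isometries of a separable Hilbert space.
We show that every such action is automatically continuous and is a direct sum of
multi-point versions of the SRVF action. It follows that every invariant distance
given by a separable Hilbert feature space measures phase through a Fisher-Rao
distance, up to uniform equivalence on each orbit.
\end{abstract}

\section{Introduction}

Observed functions, such as growth velocities or smoothed spike trains, differ
both in the sizes of their features and in the times at which these features
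occur. A standard way to separate the two effects is the framework of Srivastava,
Wu, Kurtek, Klassen and Marron \cite{SWKKM}, developed at length in \cite{SK}. It
replaces a function $f$ by its square-root velocity function (SRVF)
$q=\dot f/\sqrt{|\dot f|}$ and uses the $\ltwo$ distance between SRVFs, called
the Fisher-Rao distance. Three properties make the method work. The distance is
{\it invariant}: it does not change when two functions are warped in the same
way. It is {\it flat}, so that aligned functions can be averaged as vectors and
the result is again a function. Finally, this averaging {\it preserves shape}: if
two functions rise on an interval, then so does their average.

Could a different geometry serve equally well? In \cite{SWKKM} the question is
answered by citing \v{C}encov \cite{Cencov} for the uniqueness of the Fisher-Rao
metric among warping-invariant Riemannian metrics. However, \v{C}encov's theorem
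concerns finite sample spaces and invariance under sufficient statistics. Time
warpings cannot reorder points, and they leave many metrics invariant. For
example, one may add the Fisher-Rao metric of $f$ to that of $e^f$. There are
also many invariant feature maps besides the SRVF, such as that of a Gaussian
kernel in $q$. Thus the reason for preferring the SRVF has to be found elsewhere.
This paper has two goals:

\begin{enumerate}
\item {\bf Classification of Invariant Hilbert Geometries} (Section 3): We
determine every way in which warping can act by linear isometries on a separable
Hilbert space of features. No smoothness, locality, continuity or measurability
is assumed (Theorems \ref{th:auto} and \ref{th:class}). We deduce that all the
resulting distances measure phase through a Fisher-Rao distance (Theorem
\ref{th:phase}).

\item {\bf Uniqueness of the Geometry Used for Averaging} (Section 4): We show
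that, up to scale and a fixed change of reference, Fisher-Rao is the only
invariant geometry that makes the warping functions a convex part of a sphere
(Theorem \ref{th:sphere}). We then show that the three properties above
characterize it on the full function space, up to a recalibration of amplitudes
(Theorem \ref{th:flat}).
\end{enumerate}

\subsection{Past Techniques}
Earlier work falls into two groups. The first seeks uniqueness theorems. Ay et
al.\ \cite{AJLS} extend \v{C}encov's theorem to general sample spaces, still
using all sufficient statistics. The closest result to ours is due to Bauer,
Bruveris and Michor \cite{BBM}. They show that diffeomorphism invariance
determines the Fisher-Rao metric, up to a factor, among smooth Riemannian metrics
on probability densities over a closed manifold of dimension at least two. Their
proof uses volume-preserving vector fields, and they point out that the
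conclusion fails in dimension one. These theorems therefore do not cover a time
axis, nor functions that both rise and fall. Other authors construct transforms
that simplify particular invariant metrics \cite{BBMM,BCKKNP}, without
determining all possible transforms.

The second group concerns representation theory. Representations of
diffeomorphism groups on point configurations were studied by Ismagilov
\cite{Ism} and by Vershik, Gelfand and Graev \cite{VGG}. The examples in Section
2.3 are of this classical type; our contribution is that the warping group has
no others. For the larger group of all increasing homeomorphisms, continuous
unitary representations are trivial \cite{Meg}, and homomorphisms into separable
groups are automatically continuous \cite{RS}; see also \cite{Mann}. The group of
absolutely continuous warpings was studied in \cite{Sol,Hern,Ihli}. The
continuity proofs for homeomorphisms do not carry over to it. They use the fact
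that a map supported on disjoint short intervals is close to the identity, and
this is false for the Fisher-Rao distance.

\subsection{Proposed Approach}
We attach to each time interval the projection onto the features that are
unaffected by warping inside that interval. Locally fixed vectors are a classical
tool for such groups; see \cite{Ism}, and \cite{Gar} for the interval. We show
that these projections describe a random {\it finite} set of time points, which
we call landmarks. This step adapts the disjoint-support arguments of
\cite{RS,Mann}.

The main difficulty is to prove continuity. A finite set of landmarks in general
position cannot distinguish a small warping from a suitable periodic one. Hence a
discontinuity would persist among periodic warpings at every scale, and we
combine these scales into a single warping that gives a contradiction. Infinite
products of conjugating elements were used for automatic continuity in
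\cite{KR}, and periodic tails were used for derivations in \cite{BKS}. Once
continuity is known, Mackey's theorem \cite{Mackey} shows that a warping acts
only through its values and slopes at the landmarks. Finally, the requirement
that averages exist and preserve shape leaves a single landmark with a scalar
weight. This is the SRVF.

\section{Function Representations and Invariant Distances}

\subsection{Function Space and Warping Group}
Let $\F$ be the space of absolutely continuous $f:[0,1]\to\real$ with $f(0)=0$,
normed by $\int|\dot f|$. (The initial value is unaffected by warping, so we
remove it.) Write $q_f$ for the SRVF and $d_{FR}(f,g)=\|q_f-q_g\|$. Let $\Gb$ be
the set of nondecreasing $\sigma\in\F$ with $\sigma(1)=1$. The warping group is
$$\Gamma=\{\gamma\in\Gb:\dot\gamma>0\mbox{ a.e.}\},$$
the group of increasing homeomorphisms that are absolutely continuous together
with their inverses. We write $\gamma\eta$ for $\gamma\circ\eta$ and put
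$\delta(\gamma,\eta)=\int|\dot\gamma-\dot\eta|$. We use two known facts.
\begin{itemize}
\item The map $f\mapsto q_f$ is a homeomorphism of $\F$ onto $\ltwo$, and
$(f,\sigma)\mapsto f\circ\sigma$ is continuous on $\F\times\Gb$
\cite[Lemma 4, Proposition 7]{Bru}.
\item The distance $\delta$ is right-invariant and makes $\Gamma$ a Polish group
\cite{Sol}; see \cite[Section 2]{Hern}. In particular, its topology is induced
by some complete distance $\delta^*$.
\end{itemize}
On $\Gb$ we have $d_{FR}^2\le\delta\le2d_{FR}$, and $\delta$ dominates the
uniform distance. Piecewise linear elements of $\Gamma$ are dense in $\Gb$. By
Scheff\'e's lemma, convergence in $\Gb$ is equivalent to convergence of the
derivatives in measure. An increasing homeomorphism lies in $\Gamma$ exactly when
it and its inverse preserve null sets. Consequently, warpings of countably many
disjoint intervals can be glued into one element of $\Gamma$.

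For an open set $V\subset(0,1)$, let $\Gamma_V$ be the group of warpings that fix
every point outside $V$. Its elements satisfy $\delta(\gamma,\id)\le2|V|$, where
$|V|$ is the Lebesgue measure. We call $\tau\in\Gamma_V$ a {\it forward} element
of $\Gamma_V$ if $\tau(t)>t$ on $V$.

\subsection{Hilbertian Distances and Representations}
\begin{definition}
A pseudo-distance $D$ on $\F$ is invariant if
$D(f\circ\gamma,g\circ\gamma)=D(f,g)$ for all $\gamma\in\Gamma$. It is
Hilbertian if $D(f,g)=\|\Phi(f)-\Phi(g)\|$ for some map $\Phi$ into a separable
real Hilbert space.
\end{definition}
\begin{definition}
A representation is a family $\{U_\gamma\}_{\gamma\in\Gamma}$ of linear
isometries of a separable real Hilbert space $H$ onto itself such that
$U_{\gamma\eta}=U_\eta U_\gamma$.
\end{definition}
Neither definition asks for continuity. Every invariant Hilbertian $D$ comes from
a representation. Indeed, translate $\Phi$ so that $\Phi(0)=0$, and let $H$ be
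the closed span of its range. By polarization $\inner{\Phi(f)}{\Phi(g)}$ is
invariant, so the rule
\begin{equation}\label{eq:equi}
U_\gamma\Phi(f)=\Phi(f\circ\gamma)
\end{equation}
extends to a representation on $H$. Convergence of operators will always mean
strong convergence, and $\{e_j\}$ will denote a dense sequence in the unit ball
of $H$. All lemmas are proved in the appendices.

\begin{lemma}\label{lem:forward}
Let $V\subset(0,1)$ be open.
(a) Any two forward elements of $\Gamma_V$ are conjugate in $\Gamma_V$, and every
element of $\Gamma_V$ equals $\tau_1\tau_2^{-1}$ with $\tau_1,\tau_2$ forward.
(b) If $\tau_k$ and $\tau$ are forward elements of $\Gamma$ and $\tau_k\to\tau$,
then $\tau_k=h_k\tau h_k^{-1}$ with $h_k\to\id$.
(c) Given a representation, finitely many vectors and $\epsilon>0$, some forward
element of $\Gamma_V$ moves each of these vectors by less than $\epsilon$.
\end{lemma}

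\subsection{Multi-Point Square-Root Representations}
Let $\Delta_n=\{t:0<t_1<\dots<t_n<1\}$, let $\Delta_0$ be a single point, and let
$\Delta$ be the disjoint union of these sets. Warpings act on $\Delta$
coordinatewise. For each $n$, take a separable real Hilbert space $M_n$, possibly
zero, and a strongly continuous homomorphism $\rho_n$ from the multiplicative
group $(0,\infty)^n$ to its orthogonal group. For $w\in\ltwo(\Delta_n;M_n)$ and
$\sigma\in\Gb$, define
\begin{equation}\label{eq:model}
(w,\sigma)(t)=\sqrt{\dot\sigma(t_1)\cdots\dot\sigma(t_n)}\;
\rho_n\big(\dot\sigma(t_1),\dots,\dot\sigma(t_n)\big)\,
w\big(\sigma(t_1),\dots,\sigma(t_n)\big),
\end{equation}
with the value zero where some $\dot\sigma(t_j)=0$. For $n=0$ the action is
trivial. For $n=1$ and $M_1=\real$ it is the usual action on SRVFs.

\begin{lemma}\label{lem:model}
Eqn.~\ref{eq:model} defines linear isometries of
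$\bigoplus_{n\ge0}\ltwo(\Delta_n;M_n)$ with $((w,\sigma),\gamma)=(w,\sigma\gamma)$
for $\gamma\in\Gamma$. For each $w$, the map $\sigma\mapsto(w,\sigma)$ is
uniformly continuous on $\Gb$.
\end{lemma}
Table 1 lists some feature maps that transform in this way.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Feature map & $n$ & $M_n$ & $\rho_n$\\
\hline
Amplitude summary, e.g.\ $\max f$ & $0$ & $\real$ & trivial\\
SRVF $q(t)$ & $1$ & $\real$ & trivial\\
Twisted SRVF $q(t)|\dot f(t)|^{is}$ & $1$ & $\mathbb{C}=\real^2$ & $\lambda^{is}$\\
Gaussian kernel features $e^{-\|q\|^2/2}q(t_1)\cdots q(t_n)$ & all $n$ & $\real$ & trivial\\
\hline
\end{tabular}
\caption{Examples of feature maps that give invariant Hilbertian pseudo-distances.}
\end{center}
\end{table}

\section{Classification of Representations}
We now fix an arbitrary representation and show that it has the form of
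Eqn.~\ref{eq:model}. We first recover the variables $t_1,\dots,t_n$, then prove
continuity, and finally identify $\rho_n$.

\subsection{Landmarks of a Representation}
Let $P_V$ be the orthogonal projection onto the vectors fixed by $\Gamma_V$. The
element of least norm in the closed convex hull of the $\Gamma_V$-orbit of $v$ is
fixed and has the same projection as $v$. Hence it equals $P_Vv$, which gives the
first inequality in
\begin{equation}\label{eq:hull}
\|v-P_Vv\|\le\sup_{\gamma\in\Gamma_V}\|U_\gamma v-v\|\le2\|v-P_Vv\| .
\end{equation}
The second is immediate, as is the relation $U_\gamma P_V=P_{\gamma^{-1}V}U_\gamma$.
Call $V$ {\it elementary} if it is a finite union of open intervals.

\begin{lemma}\label{lem:proj}
(a) For elementary sets, $P_{V\cup V'}=P_VP_{V'}$, and $P_V=P_{V'}$ when $V$ and
$V'$ differ by a finite set.
(b) If $V_k$ are elementary and $|V_k|\to0$, then $P_{V_k}\to1$.
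\end{lemma}
These rules allow us to read $P_V$ as the event that $V$ contains no landmark. By
a {\it box} we mean a product $J_1\times\dots\times J_n\subset\Delta_n$ of open
intervals, called its sides.

\begin{lemma}\label{lem:land}
There is a projection-valued measure $E$ on $\Delta$, with $E(\Delta)=1$, such that:
\begin{itemize}
\item[(a)] $P_V=E\{t:\mbox{no }t_j\mbox{ lies in }V\}$ for elementary $V$;
\item[(b)] $U_\gamma E(A)=E(\gamma^{-1}A)U_\gamma$ for Borel sets $A$;
\item[(c)] $E$ vanishes on Lebesgue null subsets of $\Delta_n$, $n\ge1$;
\item[(d)] $E(B)U_\gamma=E(B)U_\eta$ if $\gamma=\eta$ on the sides of a box $B$.
\end{itemize}
\end{lemma}

\subsection{Automatic Continuity}
Call $v\in H$ a {\it continuous vector} if $U_{\gamma_k}v\to v$ whenever
$\gamma_k\to\id$.

\begin{theorem}\label{th:auto}
In every representation of $\Gamma$, every vector is continuous.
\end{theorem}
The proof needs two preliminary results. The first says that a complete lack of
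continuity has a definite size. Its proof uses the convexity idea behind the
decomposition theorem of \cite{dLG}.

\begin{lemma}\label{lem:jump}
Suppose a representation has no nonzero continuous vector, and let $\|v\|=1$.
Then there are warpings $\eta\ge\id$, arbitrarily close to $\id$, with
$\|U_\eta v-v\|>1/4$.
\end{lemma}

The second concerns periodic warpings. Take countably many disjoint open
intervals $I_m\subset(0,1)$ of total length one, and increasing bijections
$\phi_m:(0,1)\to I_m$ that are absolutely continuous together with their
inverses. Let $\iota(\gamma)$ equal $\phi_m\gamma\phi_m^{-1}$ on each $I_m$, and
the identity elsewhere. We call $\iota:\Gamma\to\Gamma$ a {\it periodization}. It
is a homomorphism, and it is continuous by Scheff\'e's lemma. A composition of
periodizations is a periodization. Each forward $\tau\in\Gamma$ gives a
periodization $\iota_\tau$, with $\phi_m=\tau^m\phi_0$ for $m\in\mathbb{Z}$ and
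$\phi_0$ affine onto $(1/2,\tau(1/2))$. All elements of $\iota_\tau(\Gamma)$
commute with $\tau$.

\begin{lemma}\label{lem:period}
Let $\iota$ be a periodization. If the representation
$\gamma\mapsto U_{\iota(\gamma)}$ has a nonzero continuous vector, then so does $U$.
\end{lemma}

\pf{Proof of Theorem \ref{th:auto}}
The continuous vectors form a closed invariant subspace. Passing to its
orthogonal complement, suppose that there is no nonzero continuous vector and
that $v$ is a unit vector. By Lemma \ref{lem:period}, we may apply Lemma
\ref{lem:jump} to $\gamma\mapsto U_{\iota(\gamma)}$ for every periodization $\iota$.

We construct periodizations $\iota_k$ and warpings $g_k$, starting with the
identity map $\iota_1$ and $g_0=\id$. Given $\iota_k$ and $g_{k-1}$, put
$v_k=U_{g_{k-1}}v$ and proceed as follows.
\begin{enumerate}
\item By Lemma \ref{lem:forward}(c), choose a forward $\tau_k\in\Gamma$ such that
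$b_k=\iota_k(\tau_k)$ satisfies $\|U_{b_k}e_j-e_j\|<1/k$ for $j\le k$.

\item Choose $\eta\ge\id$ with $\|U_{\iota_k(\eta)}v_k-v_k\|>1/4$. The warping
$\eta\tau_k$ is forward. By Lemma \ref{lem:forward}(b), we can take $\eta$ so
close to $\id$ that $\eta\tau_k=h\tau_kh^{-1}$ with
$\delta^*(g_{k-1}\iota_k(h),g_{k-1})<2^{-k}$.

\item The vectors $U_{\iota_k(\eta\tau_k)}v_k=U_{b_k}U_{\iota_k(\eta)}v_k$ and
$U_{b_k}v_k$ are more than $1/4$ apart. So for one choice of $h_k\in\{h,\id\}$,
$$\|U_{\iota_k(h_k\tau_kh_k^{-1})}v_k-v_k\|>1/8 .$$

\item Set $g_k=g_{k-1}\iota_k(h_k)$ and $\iota_{k+1}=\iota_k\circ\iota_{\tau_k}$.
\end{enumerate}
The inequality in Step 3 says that $\|U_{g_kb_kg_k^{-1}}v-v\|>1/8$. By
completeness, $g_k$ converges to some $g\in\Gamma$. For $j>k$, the factor
$\iota_j(h_j)$ lies in $\iota_{k+1}(\Gamma)$ and so commutes with $b_k$. Therefore
$g_jb_kg_j^{-1}=g_kb_kg_k^{-1}$. Letting $j\to\infty$ in $\Gamma$ gives the exact
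identity $gb_kg^{-1}=g_kb_kg_k^{-1}$. It follows that
$$\|U_{b_k}U_gv-U_gv\|=\|U_{gb_kg^{-1}}v-v\|>1/8\quad\mbox{for all }k .$$
But $U_gv$ is a fixed element of $H$, and $U_{b_k}\to1$ by Step 1. This is a
contradiction. $\Box$

\subsection{Complete Classification}
\begin{theorem}\label{th:class}
For every representation of $\Gamma$ there are $(M_n,\rho_n)$ and an isometric
identification $H=\bigoplus_{n\ge0}\ltwo(\Delta_n;M_n)$ under which
$U_\gamma w=(w,\gamma)$ and $E(A)$ is multiplication by $1_A$.
\end{theorem}
We use the Stone--von Neumann--Mackey theorem in the following form
\cite{Mackey}, \cite[Chapter 6]{Folland}. Let $E'$ be a projection-valued measure
on $\real^n$ and $\{S_b\}_{b\in\real^n}$ a strongly continuous unitary group on a
separable Hilbert space, with $S_bE'(A)=E'(A-b)S_b$. Then the space can be
identified with $\ltwo(\real^n;M)$ so that $E'(A)$ is multiplication by $1_A$ and
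$S_bw=w(\cdot+b)$. A bounded operator commuting with all of these acts pointwise
by a fixed operator on $M$. The same holds for real spaces. Indeed, after
complexification, the last assertion shows that complex conjugation acts
pointwise by a conjugation of $M$, and we take its fixed vectors.

\pf{Proof}
The spaces $H_n=E(\Delta_n)H$ are invariant, and $H_0=P_{(0,1)}H$ consists of
fixed vectors. Fix $n\ge1$ and a box $B=I_1\times\dots\times I_n$. Choose
increasing diffeomorphisms $\theta_j:I_j\to\real$ such that $\theta_j(t)=t$ on an
open subinterval $J_j$, and put $B_0=J_1\times\dots\times J_n$. For an $n$-tuple
$a$ of affine maps $a_j(x)=\lambda_jx+b_j$ with $\lambda_j>0$, let $\gamma_a$
equal $\theta_j^{-1}a_j\theta_j$ on $I_j$ and the identity elsewhere. The map
$a\mapsto\gamma_a$ is a continuous homomorphism into $\Gamma$. So, by Theorem
\ref{th:auto}, $a\mapsto U_{\gamma_a}$ is strongly continuous. These operators
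preserve $E(B)H$.

Transport $E$ from $B$ to $\real^n$ by the maps $\theta_j$, and apply the quoted
theorem to the translations. This identifies $E(B)H$ with $\ltwo(\real^n;M_n)$.
Put $R_aw(x)=\sqrt{\lambda_1\cdots\lambda_n}\,w(ax)$. The actions $R_a$ and
$U_{\gamma_a}$ transform multiplication operators in the same way, and they agree
on the normal subgroup of translations. Hence $R_a^{-1}U_{\gamma_a}$ commutes
with multiplications and translations, and is a constant orthogonal operator on
$M_n$. Constant operators commute with every $R_a$. Therefore this operator
depends only on $\lambda$, multiplicatively and continuously. Calling it
$\rho_n(\lambda)$, we have
\begin{equation}\label{eq:affine}
U_{\gamma_a}w(x)=\sqrt{\lambda_1\cdots\lambda_n}\,\rho_n(\lambda)\,w(ax).
\end{equation}

Let $W:E(B_0)H\to\ltwo(B_0;M_n)\subset\ltwo(\Delta_n;M_n)$ be the restriction of
our identification. We claim that
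\begin{equation}\label{eq:coef}
\inner{U_\gamma v}{v'}=\inner{(Wv,\gamma)}{Wv'}
\quad\mbox{for } v,v'\in E(B_0)H,\ \gamma\in\Gamma .
\end{equation}
By continuity we may take $\gamma$ piecewise linear. Only the set
$B_0\cap\gamma^{-1}B_0$ contributes to either side. Up to a null set, it is a
finite disjoint union of boxes $B'$ on whose sides $\gamma$ is affine. On these
sides $\gamma$ agrees with some $\gamma_a$, because $\theta_j$ is the identity on
$J_j$. Lemma \ref{lem:land}(d) gives $E(B')U_\gamma=E(B')U_{\gamma_a}$. By
Eqn.~\ref{eq:affine}, each $B'$ then contributes equally to the two sides, which
proves the claim.

By Eqn.~\ref{eq:coef}, the map
$\sum_iU_{\gamma_i}v_i\mapsto\sum_i(Wv_i,\gamma_i)$ is well defined and
isometric. It intertwines the two actions and carries $E$ to multiplication.
Countably many boxes $\gamma^{-1}B_0$ cover $\Delta_n$. So its domain is dense in
$H_n$ and its range is dense in $\ltwo(\Delta_n;M_n)$. $\Box$

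\medskip
To see what this says about a feature map, let $\dot f\ne0$ a.e. Write
$f=\bar f\circ\sigma$, where $\bar f$ has constant speed and
$\dot\sigma=q_f^2/\|q_f\|^2$. Then $\Phi(f)=(\Phi(\bar f),\sigma)$. The designer
of $\Phi$ is free to choose the features of the amplitude $\bar f$. Phase must
then enter through Eqn.~\ref{eq:model}, whose weight is a normalized product
$|q_f(t_1)\cdots q_f(t_n)|$ of SRVF values.

\subsection{Phase Variability Under an Invariant Distance}
\begin{theorem}\label{th:phase}
Let $D$ be an invariant Hilbertian pseudo-distance on $\F$. One can assign to
each $f$ a nondecreasing $L_f\in\F$, with $L_{f\circ\gamma}=L_f\circ\gamma$, such
that for all $f,g\in\F$ and $\gamma,\eta\in\Gamma$,
$$d_{FR}(L_f,L_g)\le D(f,g),\qquad
D(f\circ\gamma,f\circ\eta)\le\omega_f\big(d_{FR}(L_f\circ\gamma,L_f\circ\eta)\big),$$
where $\omega_f(r)\to\omega_f(0)=0$ as $r\to0$.
\end{theorem}
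\pf{Proof}
Apply Theorem \ref{th:class} to the representation in Eqn.~\ref{eq:equi}. For
$w=(w_n)\in H$, let $m_w^{n,j}$ be the $j$th marginal of the density $|w_n|^2$. Put
$$m_w=\sum_{n\ge1}\frac1n\sum_{j=1}^nm_w^{n,j},\qquad L_f(x)=\int_0^xm_{\Phi(f)} .$$
A change of variables gives $L_{f\circ\gamma}=L_f\circ\gamma$. By Minkowski's
inequality, $(\sqrt{m_w}-\sqrt{m_{w'}})^2\le m_{w-w'}$ a.e. Integrating gives the
first bound.

Let $w=\Phi(f)$. If $L_f=0$, then $w$ is fixed and the second bound is trivial.
Otherwise put $\sigma=L_f/L_f(1)\in\Gb$. Each $w_n$ vanishes almost everywhere on
the set where some $\dot\sigma(t_j)=0$. Moreover, $\sigma$ maps
$\{0<\dot\sigma<\infty\}$ bijectively onto a set of full measure, preserving null
sets in both directions. So Eqn.~\ref{eq:model} can be solved for $\bar w\in H$
with $w=(\bar w,\sigma)$. Then $\Phi(f\circ\gamma)=(\bar w,\sigma\gamma)$, and the
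second bound is the uniform continuity in Lemma \ref{lem:model}. $\Box$

\medskip
Thus a sequence of estimated warpings of $f$ converges under $D$ to a given
warping exactly when it does so under the Fisher-Rao distance for the single
monotone function $L_f$. The proof applies equally to vector-valued or
manifold-valued functions.

\section{Averaging and Uniqueness of the Fisher-Rao Metric}
A template is computed by averaging aligned features. This requires the average
to be the feature of some object, which is a convexity condition. The next lemma
shows how strong that condition is. Note that, since the action is isometric, two
orbit closures in $H$ are either equal or disjoint.

\begin{lemma}\label{lem:cone}
Let $C$ be a closed convex cone in a representation. Suppose that its unit
vectors form a single orbit closure $S$ with more than one point. Then, in the
notation of Theorem \ref{th:class},
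$$C=\{\psi u:\psi\in\ltwo,\ \psi\ge0\}\subset\ltwo(\Delta_1;M_1)$$
for a unit vector $u\in M_1$ that is fixed by $\rho_1$.
\end{lemma}

We begin with warping functions or, equivalently, with positive probability
densities on $[0,1]$. In \cite{SWKKM} they are averaged on a sphere. We give
spheres their great-circle distance, and call a subset convex if it contains the
shorter arc between any two of its non-antipodal points.

\begin{theorem}\label{th:sphere}
Let $D$ be a right-invariant distance on $\Gamma$. Then $(\Gamma,D)$ is isometric
to a convex subset of the sphere of radius $R$ in a separable real Hilbert space
if and only if, for some $h\in\Gamma$,
$$D(\gamma,\eta)=R\cos^{-1}\inner{q_{h\gamma}}{q_{h\eta}}
\quad\mbox{for all }\gamma,\eta\in\Gamma .$$
\end{theorem}
\pf{Proof}
The formula is sufficient, since the a.e.\ positive unit vectors of $\ltwo$ form
a convex subset of the sphere. For the converse, take $R=1$ and let $\Phi$ be the
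isometry. The inner products $\cos D$ are invariant, so
$U_\eta\Phi(\gamma)=\Phi(\gamma\eta)$ defines a representation on the closed span
of $\Phi(\Gamma)$. Lemma \ref{lem:cone} applies to the closed cone over
$\Phi(\Gamma)$. Hence $\Phi(\id)=q_hu$ for some $h\in\Gb$, and
$\Phi(\gamma)=q_{h\gamma}u$. Since $\Phi$ is injective, $h$ is strictly
increasing. It remains to show that $\dot h>0$ a.e.

Fix $t_0\in(0,1)$. For $\gamma\in\Gamma_{(t_0,1)}$, the spherical midpoint of
$q_h$ and $q_{h\gamma}$ equals $\sqrt c\,q_h$ on $[0,t_0]$, where
$c=4/\|q_h+q_{h\gamma}\|^2$. As $\gamma$ ranges over this connected group, $c$
takes every value in some interval $[1,c_0]$ with $c_0>1$. By convexity, for each
such $c$ there is $\eta_c\in\Gamma$ with $h\circ\eta_c=ch$ on $[0,t_0]$. Let
$Z=\{t\le t_0:\dot h(t)=0\}$, and let $N$ be a Borel null set containing $h(Z)$.
Then $\eta_c(Z)\subset h^{-1}(cN)$. By Fubini's theorem,
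$$\int_1^{c_0}|h^{-1}(cN)|\,dc=\int_0^1\big|\{c\in[1,c_0]:h(t)/c\in N\}\big|\,dt=0 .$$
So $\eta_c(Z)$ is null for some $c$, and hence $Z$ is null. $\Box$

\medskip
Next we turn to general functions. Invariance places no restriction on how
amplitudes are labeled, so a uniqueness theorem must allow the following freedom.

\begin{definition}
An amplitude recalibration is a homeomorphism $T$ of $\F$ such that
$T(f\circ\gamma)=(Tf)\circ\gamma$ for $\gamma\in\Gamma$, and such that $Tf$ is
nondecreasing (nonincreasing) on an interval exactly when $f$ is.
\end{definition}
An example is a change of measurement scale $Tf=\kappa\circ f$, where $\kappa$ is
an increasing diffeomorphism of $\real$ with $\kappa(0)=0$.

\begin{theorem}\label{th:flat}
A distance $D$ on $\F$ has the form $D(f,g)=d_{FR}(Tf,Tg)$ for an amplitude
recalibration $T$ if and only if it has the following properties.
\begin{itemize}
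\item[(i)] Invariance: $D(f\circ\gamma,g\circ\gamma)=D(f,g)$ for all
$\gamma\in\Gamma$.
\item[(ii)] Flatness: $D(f,g)=\|\Phi(f)-\Phi(g)\|$ for a homeomorphism $\Phi$ of
$\F$ onto a closed convex subset $C$ of a real Hilbert space.
\item[(iii)] Shape preservation: if $f$ and $g$ are both nondecreasing, or both
nonincreasing, on an interval, then so is their midpoint under $D$.
\end{itemize}
\end{theorem}
By (ii) and density, it is enough to assume (i) for smooth diffeomorphisms.

\pf{Proof}
If $D$ has the stated form, then $\Phi(f)=q_{Tf}$ verifies (i)--(iii).
Conversely, assume (i)--(iii). Normalize $\Phi(0)=0$ and form the representation
of Eqn.~\ref{eq:equi}; its space is separable because $\F$ is. We treat monotone,
piecewise monotone and general functions in turn.

{\it Monotone functions.} Let $C_+$ be the image of the nondecreasing functions.
It is closed, contains $0$, and is convex by (iii). It is the disjoint union of
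the sets $O_r=\Phi(r\Gb)$, $r\ge0$, and each $O_r$ is an orbit closure. Take
$0<r<r'$ and $w\in O_{r'}$. As $s$ runs from $0$ to $1$, the final value of the
function $\Phi^{-1}(sw)$ moves continuously from $0$ to $r'$. So $sw\in O_r$ for
some $s\in(0,1)$, and therefore $O_r=sO_{r'}$. Thus $O_r=\nu(r)S$ for a single
orbit closure $S$ of unit vectors and a strictly increasing function $\nu$. If
$\nu$ were bounded, the closed set $C_+$ would contain $(\sup\nu)S$, which is not
any $O_r$. So $\nu$ is unbounded, and $C_+$ is the whole cone over $S$.

Lemma \ref{lem:cone} now gives $C_+=\{\psi u_+:\psi\ge0\}$. In the same way, the
nonincreasing functions have image $C_-=\{\psi u_-:\psi\ge0\}$. Here $u_+$ and
$u_-$ are unit vectors of $M_1$ fixed by $\rho_1$.

{\it Piecewise monotone functions.} Divide $[0,1]$ into intervals $J_1,\dots,J_k$
and choose signs $\epsilon_1,\dots,\epsilon_k$. Let $\F'$ be the set of functions
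that are monotone in the direction $\epsilon_i$ on each $J_i$. By (iii),
$\Phi(\F')$ is closed and convex. For $x\in[0,\infty)^k$, put
$$w(x)=\sum_{i=1}^kx_i|J_i|^{-1/2}1_{J_i}u_{\epsilon_i}.$$
Any positive multiple of the $i$th term lies in $C_{\epsilon_i}$ and is fixed by
$\Gamma_{J_j}$ for $j\ne i$. Since $\Phi$ is injective, it is the image of a
monotone function that is constant on those $J_j$, and this function lies in
$\F'$. By convexity, $w(x)=\Phi(f_x)$ for some $f_x\in\F'$.

Let $a_i(x)$ be the absolute increment of $f_x$ over $J_i$. The map $a$ of
$[0,\infty)^k$ into itself is continuous. If $x_i=0$, then $w(x)$ is fixed by
$\Gamma_{J_i}$, and so $a_i(x)=0$. For $y\in[0,\infty)^k$, let $\ell_y$ be the
function that is linear on each $J_i$ with increment $\epsilon_iy_i$. The
function $f_x$ is a limit of warpings of $\ell_{a(x)}$ by the group
$\Gamma'=\prod_i\Gamma_{J_i}$. Hence
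\begin{equation}\label{eq:same}
w(x)\mbox{ and }\Phi(\ell_{a(x)})\mbox{ have the same $\Gamma'$-orbit closure.}
\end{equation}
In particular $|x|=\|\Phi(\ell_{a(x)})\|$, so $|a(x)|\to\infty$ as $|x|\to\infty$.

The homotopy $(1-s)x+sa(x)$ keeps the boundary of the orthant in the boundary.
It tends to infinity with $x$, uniformly in $s$, because all coordinates are
nonnegative. By homotopy invariance of the Brouwer degree, $a$ takes every
interior value. Its range is closed, so $a$ is onto. By Eqn.~\ref{eq:same}, every
$\Phi(\ell_y)$ is therefore of the form $\sum_i\psi_iu_{\epsilon_i}$, with
$\psi_i\ge0$ supported in $J_i$.

{\it General functions.} Piecewise linear functions are dense in $\F$. So every
element of $C$ lies in $\ltwo(\Delta_1;M_1)$ and takes its values in the union of
the two rays through $u_+$ and $u_-$. The constant $(u_++u_-)/2$ belongs to $C$,
which forces $u_-=\pm u_+$. Since $C_+\ne C_-$, we have $u_-=-u_+$. Convexity now
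gives $C=\{\psi u_+:\psi\in\ltwo\}$.

Define $T$ by $\Phi(f)=q_{Tf}u_+$. It is a homeomorphism of $\F$ that commutes
with warping, and $D(f,g)=d_{FR}(Tf,Tg)$. If $f$ is nondecreasing on $J$, it is a
limit of functions $\ell_y$ with positive signs on $J$, so $q_{Tf}\ge0$ there.
Conversely, if $q_{Tf}\ge0$ on $J$, then $\Phi(f)$ is a limit of step functions
$w(x)$ with positive signs on $J$. Hence $f$ is a limit of functions $f_x$ that
are nondecreasing on $J$. The nonincreasing case is identical. $\Box$

\medskip
Since $D(f,g\circ\gamma)=d_{FR}(Tf,(Tg)\circ\gamma)$, registering data $\{f_i\}$
under such a distance is the same as registering $\{Tf_i\}$ under the Fisher-Rao
distance. The recalibration disappears if the distance is additive in time and
treats rises and falls alike. Write $f^t=f(\min(\cdot,t))$ and $f_t=f-f^t$.

\begin{corollary}\label{cor:exact}
Suppose that $D$ satisfies (i)--(iii), that $D(-f,-g)=D(f,g)$, and that
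$D(f,g)^2=D(f^t,g^t)^2+D(f_t,g_t)^2$ for all $f,g,t$. Then $D$ is a constant
multiple of $d_{FR}$.
\end{corollary}

\noindent{\bf Illustration.} The following examples show the role of the
hypotheses. Separability is needed in Section 3, since the discrete distance is
invariant and embeds in a nonseparable Hilbert space. Smooth warpings would not
suffice in Theorem \ref{th:class}, because of the action by $\dot\gamma(0)^{is}$.
The Gaussian kernel in Table 1 shows that a Hilbert embedding alone, without
convexity, does not force $n=1$.

Property (iii) is also needed. A nonzero $q\in\ltwo([0,1];\real^d)$ is uniquely
$r(\theta,\sigma)$ with $r>0$, $|\theta|=1$ a.e.\ and $\sigma\in\Gb$. This
factorization is a homeomorphism. Indeed, $r$ and $\dot\sigma=|q|^2/r^2$ are
continuous in $q$, and then so is $\theta$, by Lemma \ref{lem:model} and the
identity $\|\theta'-\theta\|=\|(\theta',\sigma')-(\theta,\sigma')\|$. Now the
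space of measurable maps from $[0,1]$ to a complete separable metric space with
at least two points, under convergence in measure, is homeomorphic to $\ell^2$
\cite{BP}. So the spaces of $\theta$ for $d=1$ and $d=2$ are homeomorphic.
Keeping $r$ and $\sigma$, we get a homeomorphism of $\F$ onto
$\ltwo([0,1];\real^2)$ that commutes with warping. It satisfies (i) and (ii), but
has $\dim M_1=2$.

\section{Discussion}
We have shown that the basic choice in elastic functional data analysis follows
from the properties for which it is used. Invariance and a separable Hilbert
feature space already force a multi-point square-root structure, and they imply
continuity with respect to the Fisher-Rao distance between warpings. When
averages are required to exist and to preserve shape, only the SRVF remains, up
to a recalibration of amplitudes. This supplies a valid counterpart, for time
warping, of the uniqueness statement invoked in \cite{SWKKM}. It also tells the
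designer of a new registration distance what is at stake. A distance that is not
the Fisher-Rao distance of recalibrated data must give up one of the three
properties in Theorem \ref{th:flat}.

Two questions remain open here: (1) whether Theorem \ref{th:auto} holds for
isometric actions on all separable metric spaces, since our proof relies on
orthogonal projections; and (2) what should replace property (iii) for curves in
$\real^d$, where Section 3 applies but monotonicity has no direct meaning.

\appendix

\section{Proofs of Lemmas \ref{lem:forward} and \ref{lem:model}}

\pf{Proof of Lemma \ref{lem:forward}}
(a) By gluing, we may take $V$ to be an interval. Let $\tau,\tau'$ be forward and
$x\in V$. Choose a piecewise linear $b\in\Gamma_V$ that maps $J=[x,\tau(x)]$
affinely onto $[x,\tau'(x)]$. The intervals $\tau^mJ$, $m\in\mathbb{Z}$, tile $V$.
Define $h=(\tau')^mb\tau^{-m}$ on $\tau^mJ$. Then $h\in\Gamma_V$ and
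$h\tau=\tau'h$. Next, given $\eta\in\Gamma_V$, put
$\tau_2=\max(\eta^{-1},\id)\circ\tau$ and $\tau_1=\eta\tau_2$. Both are at least
$\tau$, so both are forward.

(b) Use the same construction with $\tau'=\tau_k$, choosing $b=b_k\to\id$. For
each $m$ we have $\tau_k^mb_k\tau^{-m}\to\id$. Hence $\dot h_k\to1$ in measure.

(c) Identify each component of $V$ with $\real$ by an increasing diffeomorphism,
and let $a_s$ act as translation by $s$ in each. By separability there are $s<s'$
such that $U_{a_s}$ and $U_{a_{s'}}$ differ by less than $\epsilon$ on each given
vector. Take $a_{s'-s}$. $\Box$

\pf{Proof of Lemma \ref{lem:model}}
The first assertion follows from a change of variables and the chain rule. For
continuity it suffices to treat a continuous $w$ with compact support in one
$\Delta_n$. If $\sigma_k\to\sigma$, then every subsequence has a further
subsequence along which $\dot\sigma_k\to\dot\sigma$ a.e., and hence
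$(w,\sigma_k)\to(w,\sigma)$ a.e. The norms are equal, so convergence holds in
$\ltwo$. Finally, for $\gamma,\eta\in\Gamma$ we have
$\|(w,\gamma)-(w,\eta)\|=\|(w,\gamma\eta^{-1})-w\|$ and
$\delta(\gamma\eta^{-1},\id)=\delta(\gamma,\eta)$. This gives uniform continuity
on $\Gamma$, and by density on $\Gb$. $\Box$

\section{Proofs of Lemmas \ref{lem:proj}--\ref{lem:period}}

\pf{Proof of Lemma \ref{lem:proj}}
(a) The groups of disjoint intervals commute. So their projections commute, and
the product projects onto the jointly fixed vectors. After cutting at all
endpoints, it remains to show that a vector $v$ fixed by $\Gamma_{(a,b)}$ and
$\Gamma_{(b,c)}$ is fixed by $\Gamma_{(a,c)}$. Such a $v$ is fixed by every
element of $\Gamma_{(a,c)}$ that fixes $b$. Let $\gamma,\eta\in\Gamma_{(a,c)}$
both move $b$ to the right, and choose $\alpha\in\Gamma_{(b,c)}$ with
$\alpha\gamma(b)=\eta(b)$. Then $\beta=\eta^{-1}\alpha\gamma$ fixes $b$, and
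$$\|U_\gamma v-v\|=\|U_{\alpha\gamma}v-v\|=\|U_\beta U_\eta v-U_\beta v\|
=\|U_\eta v-v\| .$$
This common value is zero by Lemma \ref{lem:forward}(c). Elements that move $b$
to the left are inverses of these.

(b) Call a sequence of open sets $V_k$ {\it negligible} if $P_{V_k}\to1$. By
Eqn.~\ref{eq:hull}, this means that $U_{\eta_k}\to1$ for every choice of
$\eta_k\in\Gamma_{V_k}$. We proceed in four steps.

{\it Step 1: Disjoint sequences are negligible.} By Lemma \ref{lem:forward}(c)
there are forward $\tau_k\in\Gamma_{V_k}$ with $U_{\tau_k}\to1$. Any other forward
elements have the form $\tau_k'=h_k\tau_kh_k^{-1}$ with $h_k\in\Gamma_{V_k}$. Glue
the $h_k$ into one warping $h$. Then $\tau'_k=h\tau_kh^{-1}$, so
$U_{\tau_k'}=U_h^{-1}U_{\tau_k}U_h\to1$. Arbitrary elements are quotients of two
forward ones, which proves the step.

{\it Step 2: Intervals shrinking to an interior point are negligible.} Put
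$Q_x=\lim_{\epsilon\to0}(1-P_{(x-\epsilon,x+\epsilon)})$. These projections are
conjugate for all $x\in(0,1)$. If they are nonzero, there are $j$ and $c>0$ with
$\|Q_xe_j\|>c$ for infinitely many $x$. A strictly monotone sequence of such
points has disjoint neighborhoods, contradicting Step 1.

{\it Step 3: The same holds at the endpoints.} By symmetry we treat $0$. Call
$V=\bigcup_i(a_i,b_i)$ a {\it comb} if $1>b_1>a_1>b_2>\cdots\to0$, and put
$Q_V=\lim_i(1-P_{V\cap(0,b_i)})$. Any comb can be warped onto any other, so these
projections are conjugate. A comb has uncountably many subcombs of which any two
share only finitely many intervals. Any sequence of distinct members of this
family becomes disjoint after finitely many intervals are deleted from each. The
argument of Step 2 therefore gives $Q_V=0$ for every comb.

Suppose $v$ is fixed by $\Gamma_{(\epsilon',\epsilon)}$ for all
$0<\epsilon'<\epsilon$. If $V\subset(0,\epsilon)$ is a comb, an element of
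$\Gamma_V$ moves $v$ exactly as its restriction to any tail of $V$ does. Since
$Q_V=0$, it fixes $v$. Now let $\eta\in\Gamma_{(0,\epsilon)}$. Choose
$x_i\downarrow0$ so fast that $x_i$ and $\eta(x_i)$ lie in the $i$th interval of
some comb $V\subset(0,\epsilon)$. Choose $\alpha\in\Gamma_V$ that agrees with
$\eta$ near each $x_i$. Then $\alpha^{-1}\eta$ is supported on the disjoint union
of a comb and an interval $(\epsilon',\epsilon)$. So $\eta$ fixes $v$.

We have shown that $P_{(0,\epsilon)}=\lim_{\epsilon'\to0}P_{(\epsilon',\epsilon)}$.
If $\|v-P_{(0,\epsilon)}v\|>c>0$ for some $v$ and all $\epsilon$, we could
therefore find $\epsilon_k\downarrow0$ with
$\|v-P_{(\epsilon_{k+1},\epsilon_k)}v\|>c$. This contradicts Step 1.

{\it Step 4: Sets of small measure.} In this step intervals are relatively open
in $[0,1]$, and $P_Y$ means $P_{Y\cap(0,1)}$. Put
$p(V)=\sum_j2^{-j}\|e_j-P_Ve_j\|^2$. A sequence is negligible exactly when $p$
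tends to zero along it. By (a) and Steps 2 and 3, every finite subset of $[0,1]$
has elementary neighborhoods with arbitrarily small $p$.

Let $V_k$ be elementary with $|V_k|\to0$. It suffices to find a negligible
subsequence, since the argument then applies to every subsequence. We construct
indices $k_i$, warpings $g_i$ and elementary sets $Y_i$ such that
$$p(Y_i)<1/i,\qquad\delta^*(g_i,g_{i-1})<2^{-i},\qquad
g_i(\overline{V}_{k_j})\subset Y_j\ \mbox{ for }j\le i .$$
Start with $g_0=\id$. Given $g_{i-1}$, there is $\epsilon\in(0,1)$ such that
$g_i=sg_{i-1}$ satisfies the second condition and the earlier inclusions whenever
$\delta(s,\id)<\epsilon$. Choose $k_i>k_{i-1}$ so that
$g_{i-1}(\overline{V}_{k_i})$ has an elementary neighborhood $O$ with
$|O|<\epsilon/2$. Pick a point in each component of $O$, taking $0$ or $1$ when
the component contains it. Let $Y_i$ be an elementary neighborhood of these
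points with $p(Y_i)<1/i$. Finally, take a piecewise linear $s$, supported in $O$,
that pushes $g_{i-1}(\overline{V}_{k_i})$ into $Y_i$.

The limit $g=\lim g_i$ lies in $\Gamma$, and $gV_{k_i}\subset\overline{Y}_i$. So
$p(gV_{k_i})\to0$ by (a), and hence
$P_{V_{k_i}}=U_gP_{gV_{k_i}}U_g^{-1}\to1$. $\Box$

\pf{Proof of Lemma \ref{lem:land}}
The projections $1-P_I$, for open dyadic intervals $I$, commute. They have a
joint spectral measure on the set of $0$--$1$ labelings of these intervals. Call
an interval occupied if its label is $1$. By Lemma \ref{lem:proj}(a), almost
everywhere an interval is occupied exactly when at least one of its halves is. So
the number $N_k$ of occupied intervals of length $2^{-k}$ increases to a limit $N$.

We show that $N$ is finite. For a unit vector $v$, let $\mu$ be its spectral
probability measure. Let $\beta(r)$ be the supremum of $\|v-P_Vv\|^2$ over
elementary $V$ with $|V|\le r$. Form a random set $V$ by selecting each dyadic
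interval of length $2^{-k}$ independently with probability $\epsilon$. The
quantity $\|v-P_Vv\|^2$ is the $\mu$-probability that a selected interval is
occupied. Averaging over $V$ and applying Markov's inequality to $|V|$ gives
$$\int\big(1-(1-\epsilon)^{N_k}\big)\,d\mu\le\beta(\sqrt\epsilon)+\sqrt\epsilon .$$
Let $k\to\infty$ and then $\epsilon\to0$. By Lemma \ref{lem:proj}(b),
$\mu(N=\infty)=0$.

Thus the occupied intervals form finitely many nested chains, each shrinking to a
point. By Lemma \ref{lem:proj}(b), any given point of $[0,1]$ is almost surely not
such a limit. So almost surely no limit is a dyadic rational, and an interval is
occupied exactly when it contains a limit. Let $E$ be the image of the spectral
measure under the map to the ordered list of limits.

Property (a) holds when the endpoints of $V$ are dyadic. It extends to all
elementary $V$ by approximation from inside, using Lemma \ref{lem:proj}. The sets
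in (a) are closed under intersection and generate the Borel sets of $\Delta$. So
(b) follows from $U_\gamma P_V=P_{\gamma^{-1}V}U_\gamma$.

For (c), the finite measure $\bar\mu=\sum_j2^{-j}\inner{E(\cdot)e_j}{e_j}$ has the
same null sets as $E$, and these are preserved by $\Gamma$. Identify a box with
$\real^n$ by diffeomorphisms of its sides. Translations are then realized by
warpings. If $A$ is Lebesgue null, Fubini's theorem gives $\bar\mu(A+b)=0$ for
some $b$, and hence $\bar\mu(A)=0$.

For (d), let $V$ be the complement in $(0,1)$ of the closed sides of $B$. Then
$\eta^{-1}\gamma\in\Gamma_V$ and $E(B)\le P_V$. Therefore
$E(B)U_\gamma=E(B)U_{\eta^{-1}\gamma}U_\eta=E(B)U_\eta$. $\Box$

\pf{Proof of Lemma \ref{lem:jump}}
Suppose that $\|U_\eta v-v\|\le1/2$ for all $\eta$ near $\id$. For a neighborhood
$O$ of $\id$, let $K_O$ be the closed convex hull of $\{U_\eta v:\eta\in O\}$.
The set $K=\bigcap_OK_O$ is closed and convex, contains $v$, and omits $0$. Let
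$w$ be its element of least norm, and let $\gamma_k\to\id$. Given $O$, choose
$O'$ with $O'O'\subset O$. Then $U_{\gamma_k}K_{O'}\subset K_O$ for large $k$. So
every weak limit point of $U_{\gamma_k}w$ lies in $K$. It has norm at most
$\|w\|$, and hence equals $w$. Weak convergence with constant norm is strong, so
$w$ is a nonzero continuous vector, a contradiction.

Hence there are $\eta$ arbitrarily near $\id$ that move $v$ by more than $1/2$.
Write $\eta=\eta_+\eta_-$, with $\eta_+=\max(\eta,\id)$ and
$\eta_-=\min(\eta,\id)$. Both $\eta_+$ and $\eta_-^{-1}$ are at least $\id$ and
lie within $\delta(\eta,\id)$ of it. One of them moves $v$ by more than $1/4$.
$\Box$

\pf{Proof of Lemma \ref{lem:period}}
Let $v\ne0$ be continuous for $\gamma\mapsto U_{\iota(\gamma)}$. If
$E(\Delta_0)v\ne0$, this vector is fixed and we are done. Otherwise
$E(\Delta_n)v\ne0$ for some $n\ge1$. For Lebesgue almost every $t\in\Delta_n$,
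each $t_i$ lies in some $I_{m_i}$ and the points $\phi_{m_i}^{-1}(t_i)$ are
distinct. So, by Lemma \ref{lem:land}(c), we have $w=E(B)v\ne0$ for a box $B$ with
sides $\phi_{m_i}(K_i)$, where the intervals $K_i$ have disjoint closures inside
$(0,1)$.

If $\eta_k\to\id$, then $\iota(\eta_k)\to\id$ uniformly. By Lemma
\ref{lem:land}(b,c),
$$U_{\iota(\eta_k)}w=E(\iota(\eta_k)^{-1}B)\,U_{\iota(\eta_k)}v\to w .$$
Now let $\gamma_k\to\id$ be arbitrary. For large $k$, define
$\eta_k=\phi_{m_i}^{-1}\gamma_k\phi_{m_i}$ on each $\overline{K}_i$, and extend it
to an element of $\Gamma$ by linear interpolation. Near $\overline{K}_i$, the map
$\phi_{m_i}$ agrees with an element of $\Gamma$. Since conjugation is continuous,
$\eta_k\to\id$. Also $\iota(\eta_k)=\gamma_k$ on the sides of $B$. Lemma
\ref{lem:land}(d) gives
$\inner{U_{\gamma_k}w}{w}=\inner{U_{\iota(\eta_k)}w}{w}\to\|w\|^2$. Hence $w$ is
continuous for $U$. $\Box$

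\section{Proofs of Lemma \ref{lem:cone} and Corollary \ref{cor:exact}}

\pf{Proof of Lemma \ref{lem:cone}}
We use two observations. Every continuous invariant function is constant on $S$.
Also $P_VC\subset C$, because $P_Vw$ lies in the closed convex hull of the orbit
of $w$. For $w\in S$, regard $|w|^2$ as the probability density of a random list
of landmarks. This list is almost surely nonempty. Otherwise $P_{(0,1)}w$ would
be a nonzero fixed vector in $C$, and $S$ would be a single point.

{\it There is exactly one landmark.} Let $\chi(w)$ be the probability that, for
two independent lists, the first point of the second list lies strictly between
the first and last points of the first list. This function is continuous and
invariant. Applying $P_V$ with $V=(0,\epsilon)\cup(1-\epsilon,1)$ for small
$\epsilon$, normalizing, and warping, we obtain an element of $S$ whose landmarks
all lie in any prescribed interval. Take such elements $w_1,\dots,w_m$ for $m$
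disjoint intervals. They are orthogonal, so $w=m^{-1/2}\sum_jw_j\in S$. For this
$w$, two independent lists fall in the same interval with probability $1/m$.
Hence $\chi(w)\le1/m$, and so $\chi=0$ on $S$.

If some $w\in S$ had two or more landmarks with positive probability, then for
some $x$ the event that there are landmarks on both sides of $x$ would have
probability $p>0$. The first landmark has no atoms, so symmetry would give
$\chi(w)\ge p^2/2$. Therefore $C\subset\ltwo(\Delta_1;M_1)$.

{\it Its weight is scalar.} For $w$ in this space, put
$$\xi_w(t)=|w(t)|\,\rho_1\big(|w(t)|^{-2}\big)\,w(t),\qquad
\Psi(w)=\int_0^1\xi_w(t)\,dt\in M_1,$$
with $\xi_w=0$ where $w=0$. The value $\xi_w(t)$ depends continuously on $w(t)$
and has norm $|w(t)|^2$, so $\Psi$ is continuous. Eqn.~\ref{eq:model} gives
$\xi_{(w,\gamma)}=(\xi_w\circ\gamma)\dot\gamma$, so $\Psi$ is invariant. Let $u$
be its constant value on $S$.

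Fix $w\in S$ and an interval $J$, and put $x=\int_J|w|^2$. The vector $1_Jw$ is of
the form $P_Vw$. So if $x>0$, then $x^{-1/2}1_Jw\in S$, and evaluating $\Psi$
there gives
$$\int_J\xi_w=\varphi(x),\qquad\mbox{where }\ \varphi(x)=x\,\rho_1(1/x)\,u .$$
This also holds for $x=0$, with $\varphi(0)=0$. Using adjacent intervals, we get
$\varphi(x+y)=\varphi(x)+\varphi(y)$ whenever $x,y\ge0$ and $x+y\le1$. By
continuity $\varphi(x)=xu$. Thus $\rho_1$ fixes $u$, and $\xi_w=|w|^2u$ a.e. It
follows that $|u|=1$ and $w=|w|u$. Finally, the vectors $\psi u$ with $\psi\ge0$
and $\|\psi\|=1$ form one orbit closure, which must be $S$. $\Box$

\pf{Proof of Corollary \ref{cor:exact}}
Take $\Phi(f)=q_{Tf}$ from Theorem \ref{th:flat}. The vectors $\Phi(f^t)$ and
$\Phi(f_t)$ are supported in $[0,t]$ and $[t,1]$, respectively. Additivity with
$g=0$ gives $\|\Phi(f)\|^2=\|\Phi(f^t)\|^2+\|\Phi(f_t)\|^2$. With $g=f^t$ and
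$g=f_t$ it then gives $\inner{\Phi(f)}{\Phi(f^t)}=\|\Phi(f^t)\|^2$ and
$\inner{\Phi(f)}{\Phi(f_t)}=\|\Phi(f_t)\|^2$. Hence $\Phi(f)=\Phi(f^t)+\Phi(f_t)$,
and so $Tf=T(f^t)+T(f_t)$.

For nondecreasing $f$ we have $(Tf)(1)=\nu(f(1))^2$, with $\nu$ as in the proof of
Theorem \ref{th:flat}. Thus $\nu^2$ is additive and increasing, which gives
$\nu(r)^2=cr$ for some $c>0$. Consequently $(Tf)(t)=T(f^t)(1)=cf(t)$. The same
holds for nonincreasing functions, with the same $c$ by the sign symmetry.
Additivity extends $Tf=cf$ to piecewise linear functions, and continuity extends
it to $\F$. Therefore $D=\sqrt c\,d_{FR}$. $\Box$

\end{document}
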